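\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}

\title{\bf Posterior Contraction Below the Minimax Rate: An Oracle Property of the R2-D2 Shrinkage Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression with $p$ predictors and $q$ nonzero coefficients, the R2-D2 posterior is known to contract at the rate $\sqrt{q(\log p)/n}$ when the local variances are independent and the coefficients are polynomially bounded. We keep the design conditions and the unknown error variance, and compare a suitably calibrated R2-D2 posterior with the oracle posterior, which is told the support. Their radii differ by at most a multiple of $\sqrt{\{w\log(p/q)+o(q)\}/n}$, where $w$ counts the nonzero coefficients below a threshold of order $\sqrt{\log(p/q)/n}$. The resulting rate $\sqrt{\{q+w\log(p/q)\}/n}$ is optimal for every $w$. When weak coefficients are few, we obtain the radius with its exact constant, even in regimes where no method can recover the support. These results need no upper bound on the coefficients, and they cover the dependent Dirichlet form of the prior. A hyperprior gives adaptation to $q$, under a bound on the coefficients that is much weaker than polynomial.
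\end{abstract}

\section{Introduction}

Suppose that the responses follow the linear model
\begin{equation}\label{model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),
\end{equation}
with a fixed $n\times p$ design $X$ and unknown $(\beta,\sigma^2)$. The dimension $p$ is at least of order $n$, and the true coefficient vector has at most $q$ nonzero entries. Bayesian theory for this problem has developed along two lines. For priors that select a model, Castillo et al.\ (2015) obtained the contraction rate $\sqrt{q(\log p)/n}$, and Gao et al.\ (2020) used a design-dependent prior to reach the minimax rate $\sqrt{q\log(p/q)/n}$ of Raskutti et al.\ (2011). For continuous shrinkage priors with independent coordinates, Song and Liang (2023) obtained the first of these rates, and Song (2020) studied the minimax constant in the normal means model.

Zhang et al.\ (2022) introduced the R2-D2 prior, which starts from a Beta distribution for $R^2$ and divides the explained variance among the predictors with Dirichlet weights. Their Theorem 7 gives the rate $\sqrt{q(\log p)/n}$ for polynomially bounded coefficients. Its proof checks the conditions of Song and Liang, and therefore treats the local variances as independent. For dependent priors of this family, Aguilar et al.\ (2025) proved a fourth-root prediction rate with known variance and bounded coefficients, and Aguilar et al.\ (2026) studied contraction in growing dimension without assuming sparsity.

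We show that the R2-D2 posterior pays a logarithm only for the weak coefficients. If there are $w$ of them, its rate is $\sqrt{\{q+w\log(p/q)\}/n}$. This is the exact minimax rate when $w=q$, and the rate for known support when $w=0$. It follows from a stronger statement: under the posterior, every Lipschitz function of $\beta$ concentrates near its oracle posterior mean.

The possibility of beating the minimax rate for strong signals is due to Ndaoud (2019, 2020). He located the transition at $\sigma\sqrt{2\log(p/q)/n}$ and attained it with point estimators, for orthogonal designs and for designs with vanishing restricted isometry constant. The closest Bayesian work is Wakayama (2026), which describes in fine detail when posterior means under the horseshoe and two other priors attain the oracle risk. It assumes $X^TX=nI_p$ and bounded coefficients. For $p>n$, the approximations by the oracle posterior in Castillo et al.\ (2015) and Song and Liang (2023) go through consistent selection. Our results concern the whole posterior, allow correlated designs with $p>n$, and do not require consistent selection to be possible.

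Section 2 sets up the comparison with the oracle. Section 3 describes the two versions of the prior and their joint densities. Section 4 contains the results on the posterior, the lower bounds and the choice of hyperparameters. Section 5 discusses limitations. The proofs are collected in the Appendix.

\section{Motivation}

Let $(\beta^0,\sigma^0)$ be the true parameter, with $\sigma^0$ fixed. Let $S$ be the support of $\beta^0$, let $\widehat\beta$ be the least squares estimator on $S$, and put $\Omega=(X_S^TX_S)^{-1}$. A statistician who knows $S$ and $\sigma^0$ and uses a flat prior obtains the \emph{oracle posterior}
\[
\pi^{\rm or}:\qquad \beta_S\sim N\{\widehat\beta_S,(\sigma^0)^2\Omega\},\qquad \beta_j=0\quad(j\notin S).
\]
Averaged over the data, a draw from $\pi^{\rm or}$ differs from $\beta^0$ by a $N\{0,2(\sigma^0)^2\Omega\}$ vector on $S$. Its $L_2$ error is thus about $\sigma^0\sqrt{2\tr\Omega}$, which has order $\sqrt{|S|/n}$ for a well-conditioned design.

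A worst-case rate cannot tell whether a prior ever comes close to this benchmark. We therefore refine the usual sparsity class. For $0\le w\le q$ and $t>0$, define
\[
\Theta(q,w,t)=\Big\{\beta:\ \#\{j:\beta_j\ne0\}\le q,\quad \#\{j:0<n\beta_j^2<t(\sigma^0)^2\}\le w\Big\}.
\]
We call the coefficients in the second count \emph{weak}. The class $\Theta(q,q,t)$ consists of all $q$-sparse vectors.

Write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L_2$ and $L_1$ norms. To treat the three losses of Zhang et al.\ (2022) together, set
\[
\|x\|_*=\max\big\{\|x\|,\ \|x\|_1/\sqrt q,\ \|Xx\|/\sqrt n\big\},
\]
and let $\mathcal F$ be the class of functions with $|f(x)-f(x')|\le\|x-x'\|_*$.

\section{Marginal $R^2$ Prior}

\subsection{Two Versions of the R2-D2 Prior}

Fix $b,a_1,b_1>0$ and write $a=pa_\pi$. Let $\sigma^2$ be Inverse-Gamma$(a_1,b_1)$. Given $\sigma$ and the local variances $\lambda_j$, the $\beta_j$ are independent centered Laplace variables with variances $\sigma^2\lambda_j$. The local variances are independent of $\sigma$ and follow one of
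\begin{align}
&\lambda_j=\omega\phi_j,\quad \omega\sim{\rm BP}(a,b),\quad \phi\sim{\rm Dir}(a_\pi,\dots,a_\pi)\ \text{independent of }\omega;\label{dir}\\
&\lambda_1,\dots,\lambda_p\ \text{independent }{\rm BP}(a_\pi,b).\label{ind}
\end{align}
Here BP$(a,b)$ has density proportional to $x^{a-1}(1+x)^{-a-b}$. Version (\ref{dir}) is the one derived from $R^2=\omega/(1+\omega)\sim{\rm Beta}(a,b)$. Version (\ref{ind}) has the same one-dimensional marginals but a different joint law, and it is the one covered by the proof in Zhang et al.\ (2022). All our results hold for both.

\subsection{Properties of the Joint Density}

Put $h(\lambda)=(1+\sum_j\lambda_j)^{-a-b}$ for (\ref{dir}) and $h(\lambda)=\prod_j(1+\lambda_j)^{-a_\pi-b}$ for (\ref{ind}). Let
\[
\Psi(x)=\E\, h(2x_1^2/V_1^2,\dots,2x_p^2/V_p^2),
\]
where the $V_j$ are independent Gamma variables with shape $1-2a_\pi$ and rate one.

\begin{proposition}\label{prop}
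For $0<a_\pi\le1/8$, both versions have density
\[
\pi(\beta\mid\sigma)=c_\pi\,\sigma^{-2a}\,\Psi(\beta/\sigma)\prod_{j=1}^p a_\pi|\beta_j|^{2a_\pi-1},
\]
where $|\log c_\pi|\le C(1+a)\log(2+a)$ and $C$ depends only on $b$. The function $\Psi$ is nonincreasing in each $|x_j|$. If $x$ and $x'$ vanish outside $S$ and $|x_j'|\le\rho_j|x_j|$ with $\rho_j\ge1$, then
\begin{equation}\label{scale}
\Psi(x)\le\Psi(x')\,\rho_{\max}^{2a}\prod_{j\in S}\rho_j^{2b},\qquad \rho_{\max}=\max\big(1,\max_{j\in S}\rho_j\big).
\end{equation}
\end{proposition}

The density is thus a homogeneous product times a factor that changes at most polynomially under rescaling. Its height near $\beta^0$ may be arbitrarily small, but this structure lets us cancel that height between the numerator and the denominator of the posterior. This is why no bound on $\beta^0$ is needed.

\section{Properties of the R2-D2 Posterior}

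\subsection{Approximation by the Oracle Posterior}

From now on $p$, $q$, $w$ and $a_\pi$ may depend on $n$, and $\pi_n(\cdot\mid Y)$ denotes the posterior. We use the following conditions.
\begin{enumerate}[label=(C\arabic*)]
\item Every column of $X$ has squared norm at most $n$.
\item $\liminf p/n>0$ and $q\to\infty$.
\item There are a constant $d_0>0$ and integers $\bar p\le p$ with $\bar p/q\to\infty$ such that the smallest eigenvalue of $X_T^TX_T/n$ is at least $d_0$ whenever $|T|\le\bar p$.
\end{enumerate}
The design conditions are those of Zhang et al.\ (2022), with their entrywise bound relaxed to (C1). Since $q$ is only an upper bound for $|S|$, supports of bounded size are covered by letting $q$ diverge slowly.

\begin{theorem}\label{main}
Assume (C1)--(C3), and fix $u,\delta>0$. Use either version of the prior, with $L_n=\log(1/a_\pi)$ satisfying
\begin{equation}\label{calib}
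L_n\ge(1+u)\log\frac{p\log p}{q},\qquad qL_n=o(n).
\end{equation}
There is a constant $M$, depending only on $d_0,u,\delta$ and $b$, with the following property. Let $\epsilon_n>0$ be any sequence with
\begin{equation}\label{range}
wL_n\le n\epsilon_n^2\le2qL_n,\qquad \liminf n\epsilon_n^2/q>0.
\end{equation}
Then, for all large $n$ and every $\beta^0\in\Theta\{q,w,(2+\delta)L_n/d_0\}$, there is an event of probability at least $1-e^{-n\epsilon_n^2}$ on which
\[
\pi_n\Big(\Big|f(\beta)-\int f\,d\pi^{\rm or}\Big|>M\sigma^0\epsilon_n\ \Big|\ Y\Big)\le e^{-n\epsilon_n^2}\qquad\text{for all }f\in\mathcal F.
\]
\end{theorem}

The constant $M$ does not depend on the value of the limit inferior in (\ref{range}). Hence the contribution of the strong coefficients to the approximation error is negligible compared with $\sqrt{q/n}$.

\subsection{Contraction Rates and Credible Balls}

\begin{corollary}\label{radii}
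In the setting of Theorem \ref{main}, after enlarging $M$, the following holds with probability at least $1-2e^{-n\epsilon_n^2}$. Each of the inequalities
\begin{align*}
\Big|\,\|\beta-\beta^0\|-\sigma^0\sqrt{2\tr\Omega}\,\Big|&\le M\sigma^0\epsilon_n,\\
\Big|\,\|\beta-\beta^0\|_1-\frac{2\sigma^0}{\sqrt\pi}\sum_{j\in S}\sqrt{\Omega_{jj}}\,\Big|&\le M\sigma^0\sqrt q\,\epsilon_n,\\
\Big|\,\|X\beta-X\beta^0\|-\sigma^0\sqrt{2|S|}\,\Big|&\le M\sigma^0\sqrt n\,\epsilon_n
\end{align*}
has posterior probability at least $1-e^{-n\epsilon_n^2}$.
\end{corollary}

Conditions (C1) and (C3) give $1\le n\Omega_{jj}\le1/d_0$. The three contraction rates are therefore $\epsilon_n$, $\sqrt q\,\epsilon_n$ and $\sqrt n\,\epsilon_n$ with $n\epsilon_n^2=q+wL_n$. Suppose that $q\log p=o(n)$, as in Zhang et al.\ (2022). Then $p/q\ge\log p$ eventually, so the choice $a_\pi=\{q/(p\log p)\}^{1+u}$ gives
\begin{equation}\label{rate}
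\epsilon_n\asymp\sqrt{\frac{q+w\log(p/q)}{n}}.
\end{equation}

The proof of their Theorem 7 takes $a_\pi$ below $p^{-(1+u)}$, which implies the first part of (\ref{calib}) with a smaller $u$. If also $\log(1/a_\pi)=O(\log p)$, Corollary \ref{radii} with $w=|S|$ returns their three conclusions, now for both versions and for unbounded coefficients. Some lower bound on $a_\pi$ is unavoidable, because for fixed data the posterior tends to a point mass at zero as $a_\pi\to0$.

When weak coefficients are few, the constants are exact as well.

\begin{corollary}\label{balls}
In the setting of Theorem \ref{main}, suppose that $|S|=q$ and $wL_n=o(q)$.
\begin{enumerate}[label=(\roman*)]
\item The ratio of each loss in Corollary \ref{radii} to its oracle value tends to one in posterior probability.
\item Fix a level in $(0,1)$ and take a smallest $L_2$ credible ball of that level. Its center is within $o_P(\sqrt{q/n})$ of $\widehat\beta$, and its radius is $\{1+o_P(1)\}\sigma^0\sqrt{\tr\Omega}$. Enlarged by any fixed factor greater than one, it contains $\beta^0$ with probability tending to one.
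\end{enumerate}
\end{corollary}

\subsection{Lower Bounds}

The next result uses standard arguments; compare Su and Cand\`es (2016) and Ndaoud (2019). We include it to show that the rate and the threshold above cannot be improved.

\begin{theorem}\label{lower}
Suppose that the columns of $X$ have squared norm at most $d_1n$, that $q\to\infty$ and $q=o(p)$, and fix $\delta\in(0,1]$. There is $c>0$, depending only on $d_1$, such that for all sequences $w$ and $t$,
\[
\liminf_n\ \inf_{\widetilde\beta}\ \sup_{\beta^0\in\Theta(q,w,t)}\Pr\Big[\|\widetilde\beta-\beta^0\|^2\ge\frac{c(\sigma^0)^2}{n}\{q+w'\log(p/q)\}\Big]\ge\frac15 .
\]
The infimum is over all estimators. Here $w'=q$ if $t\le(2-\delta)\log(p/q)/d_1$, and $w'=w$ otherwise. Moreover, if $t\le(2-\delta)(\log p)/d_1$, no procedure recovers the support consistently over $\Theta(q,0,t)$.
\end{theorem}

A posterior that contracts at some rate yields an estimator with that rate, so (\ref{rate}) is the optimal $L_2$ rate for every $w$.

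If $\log\log p=o\{\log(p/q)\}$, the threshold in Theorem \ref{main} can be brought within any fixed factor greater than one of $2\log(p/q)/d_0$. For $d_0<d_1\le1$ and $q\log(p/q)=o(n)$, a design with independent symmetric $\pm\sqrt{d_1}$ entries satisfies (C3) with probability tending to one (Baraniuk et al., 2008). By Theorem \ref{lower}, the constant $2/d_0$ therefore cannot be lowered under our conditions.

Finally, suppose that $q\ge p^{\gamma}$ with $\gamma>1-d_0$. For small $u$ and $\delta$ the threshold is then below $(2-\delta)\log p$. Corollary \ref{balls} thus applies in regimes where consistent selection is impossible.

\subsection{Choice of Hyperparameters}

Any $b>0$ is allowed. A fixed Beta$(a,b)$ prior on $R^2$ corresponds to $a_\pi=a/p$. It is covered by Theorem \ref{main}, with $L_n\sim\log p$, whenever $q$ grows as a power of $p$ and $q\log p=o(n)$. To obtain (\ref{rate}) without knowing $q$, fix $u\in(0,1]$ and draw, independently of $\sigma$,
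\begin{equation}\label{hyper}
a_\pi=\Big(\frac{k}{p\log^2p}\Big)^{1+u},\qquad k\sim{\rm Exp}(1).
\end{equation}

\begin{theorem}\label{adapt}
Assume (C1)--(C3), and use either version of the prior with the hyperprior (\ref{hyper}). Put $L_n=(1+u)\log\{(p\log^2p)/q\}$ and suppose that $qL_n=o(n)$. Then the conclusions of Theorem \ref{main} and of Corollaries \ref{radii} and \ref{balls} hold for those $\beta^0\in\Theta\{q,w,(2+\delta)L_n/d_0\}$ that satisfy
\begin{equation}\label{size}
\log\big(1+\max_j|\beta^0_j|/\sigma^0\big)\le(p/q)^{u/5}\log p.
\end{equation}
\end{theorem}

Zhang et al.\ (2022) require the left side of (\ref{size}) to be $O(\log p)$, which is stronger because $p/q\to\infty$. So one prior, depending on none of $q,w,d_0,\sigma^0$, attains (\ref{rate}) throughout the setting of their theorem. Table \ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering\footnotesize
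\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}\hline
&Prior&Correlated, $p>n$&Coefficients&$n\times$ squared rate\\\hline
Zhang et al.\ (2022)&(\ref{ind})&yes&polynomial&$q\log p$\\\hline
Gao et al.\ (2020)&model selection&yes&arbitrary&$q\log(p/q)$\\\hline
Wakayama (2026)&horseshoe, others&no&bounded&$q$ to $q\log(p/q)$\\\hline
Theorem \ref{main}&(\ref{dir}) or (\ref{ind})&yes&arbitrary&$q+w\log(p/q)$\\\hline
Theorem \ref{adapt}&same, with (\ref{hyper})&yes&(\ref{size})&$q+w\log(p/q)$\\\hline
\end{tabular}
\caption{$L_2$ rates when $q\log p=o(n)$. The third row concerns the posterior mean, and the others the whole posterior.}\label{tab}
\end{table}

\section{Discussion}

The R2-D2 posterior behaves like the oracle posterior, apart from a logarithmic cost for each weak coefficient. The approximation is on the scale $\sqrt{q/n}$. It determines radii and credible balls, but it is not a total variation statement and does not justify credible intervals for single coefficients.

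We have not determined the best constant in front of the cost of the weak coefficients, nor whether (\ref{size}) can be dropped. The default $a_\pi$ recommended by Zhang et al.\ (2022) is covered only when it satisfies (\ref{calib}), and we have not treated their conditional prior.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Aguilar, J. E., Kohns, D., Vehtari, A. and B\"urkner, P.-C. (2025). R2 priors for grouped variance decomposition in high-dimensional regression. arXiv:2507.11833.
\item Aguilar, J. E., Kohns, D., Yanchenko, E., Sugasawa, S., Irie, K., Vehtari, A. and B\"urkner, P.-C. (2026). Proximal R2 priors for structured variance allocation. arXiv:2610.38879.
\item Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28, 253--263.
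\item Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.} 43, 1986--2018.
\item Gallager, R. G. (1965). A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory} 11, 3--18.
\item Gao, C., van der Vaart, A. and Zhou, H. H. (2020). A general framework for Bayes structured linear models. \emph{Ann. Statist.} 48, 2848--2878.
\item Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000). Convergence rates of posterior distributions. \emph{Ann. Statist.} 28, 500--531.
\item Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.} 15, 2869--2909.
\item Ndaoud, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. \emph{Proc. Mach. Learn. Res.} 98, 647--668.
\item Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.
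\item Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 1175--1194.
\item Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57, 6976--6994.
\item Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. \emph{Electron. J. Stat.} 14, 2714--2741.
\item Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. \emph{Sci. China Math.} 66, 409--442.
\item Su, W. and Cand\`es, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.} 44, 1038--1068.
\item Wakayama, T. (2026). Oracle risk and inference on the error variance under adaptive Bayesian shrinkage. arXiv:2612.38493.
\item Zhang, Y. D., Naughton, B. P., Bondell, H. D. and Reich, B. J. (2022). Bayesian regression using a prior on the model fit: the R2-D2 shrinkage prior. \emph{J. Amer. Statist. Assoc.} 117, 862--874. arXiv:1609.00046.
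\end{list}}

\appendix
\section{Appendix: Technical Details}

\textbf{Notation.} Write $\alpha=a_\pi$ and $\kappa=d_0\le1$, and standardize by
\[
A=X/\sqrt n,\quad \theta=\sqrt n\,\beta/\sigma^0,\quad v=\theta-\theta^0,\quad s=\sigma/\sigma^0,\quad z=(Y-X\beta^0)/\sigma^0 .
\]
Then $z\sim N(0,I_n)$, and $g$ denotes an independent copy of $z$. For an index set $T$, the vector $x_T$ is $x$ with its entries outside $T$ set to zero, $P_T$ is the projection on the span of the columns $A_T$, and $P_T^\perp=I-P_T$. Let $A_S^+$ be $(A_S^TA_S)^{-1}A_S^T$, padded with zero rows. The oracle posterior of $\theta$ is the law of $\widehat\theta+A_S^+g$ given $z$, where $\widehat\theta=\theta^0+A_S^+z$. By (C3),
\begin{equation}\label{pinv}
\|A_S^+x\|_*\le\|x\|/\sqrt\kappa .
\end{equation}
We use Gaussian concentration in the following form. If $\varphi$ is $K$-Lipschitz, then $\Pr\{\varphi(g)-\E\varphi(g)>x\}\le e^{-x^2/(2K^2)}$ for $x\ge0$, and ${\rm var}\,\varphi(g)\le K^2$.

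\subsection*{Proof of Proposition \ref{prop}}

The density of $\lambda$ is $c'\,\Gamma(\alpha)^{-p}h(\lambda)\prod_j\lambda_j^{\alpha-1}$. For (\ref{dir}) this follows from the Jacobian $\omega^{p-1}$, with $c'=\Gamma(a+b)/\Gamma(b)$. For (\ref{ind}) it holds with $c'=\{\Gamma(\alpha+b)/\Gamma(b)\}^p$.

Take $\sigma=1$ and substitute $V_j=|\beta_j|\sqrt{2/\lambda_j}$. This turns the measure
\[
(2\lambda_j)^{-1/2}e^{-|\beta_j|\sqrt{2/\lambda_j}}\lambda_j^{\alpha-1}\,d\lambda_j
\quad\text{into}\quad 2^\alpha|\beta_j|^{2\alpha-1}V_j^{-2\alpha}e^{-V_j}\,dV_j.
\]
The formula follows with $c_\pi=c'\{2^\alpha\Gamma(1-2\alpha)/\Gamma(1+\alpha)\}^p$, and for general $\sigma$ by scaling. The logarithm of each $p$-th power is $O(p\alpha)=O(a)$, and Stirling's formula bounds $\log\Gamma(a+b)$. Monotonicity and (\ref{scale}) hold for the integrand defining $\Psi$, because $1+\rho^2x\le\rho^2(1+x)$ for $\rho\ge1$ and $x\ge0$, and $\alpha|S|\le a$. \qed

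\subsection*{Proof of Theorem \ref{main}}

We prove five lemmas, in a setting wide enough to cover Theorem \ref{adapt} too. Let $L$ and $r$ be sequences with
\[
L\ge\log(p/q),\qquad qL=o(n),\qquad wL\le r^2\le2qL,\qquad q=O(r^2).
\]
Note that $L\to\infty$ and $r\to\infty$. Let $W\subset S$ be such that $|W|\le w$ and $\kappa(\theta_j^0)^2\ge(2+\delta)L$ for $j\in S\setminus W$. For a fixed $c_0>0$, let $\alpha>0$ be any number with
\begin{equation}\label{star}
\alpha\log p\le(q/p)^{1+c_0}e^{-c_0L}.
\end{equation}
In Theorem \ref{main} we take $L=L_n$, $\alpha=e^{-L}$ and $r^2=n\epsilon_n^2$. Then (\ref{star}) holds with $c_0=u/(2+2u)$, since $(1-c_0)L\ge(1+u/2)\log\{(p\log p)/q\}$.

All statements below are for large $n$, and all $o(\cdot)$ terms are uniform in $\beta^0$ and $\alpha$. Constants $c,C$ depend only on $\kappa,\delta,c_0,b$, and in particular not on the constant in $q=O(r^2)$. We often use $\log n\le2\log p$ and $a\log p=o(q)$.

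Choose integers $m$ with $q=o(m)$, $m=o(\bar p)$ and $mL=o(n)$, and put
\[
\nu=(mL/n)^{1/4},\qquad \tau=(np)^{-3},\qquad R=4\sqrt{mL}.
\]
Then $\nu\to0$, $mL=o(n\nu^2)$ and $\binom pm\le(p/q)^m\le e^{mL}$. As in Song and Liang (2023), we split the null coordinates at a very small level:
\[
F=F(\theta)=\{j\notin S:|\theta_j|>\tau\},\qquad \cR=\{(\theta,s):|F|<m,\ |s-1|\le\nu\}.
\]

Let $\Pi_\alpha$ be the prior of $(\theta,s)$ and $\Pi(ds)$ its marginal for $s$. Let
\[
\Lambda(\theta,s)=s^{-n}\exp\{\|z\|^2/2-\|z-Av\|^2/(2s^2)\}
\]
be the likelihood ratio. Its Lebesgue integral over the vectors $\theta$ supported on $S$ is
\[
\cZ(s)=s^{-n}(2\pi s^2)^{|S|/2}\det(A_S^TA_S)^{-1/2}\exp\{\|z\|^2/2-\|P_S^\perp z\|^2/(2s^2)\}.
\]
Put $\cZ=\int_{|s-1|\le\nu}\cZ(s)\,\Pi(ds)$. Hadamard's inequality gives $\cZ(s)\ge e^{-1}$ on $[1,1+1/n]$. Since $\log p\le q\log(p/q)$, we have for every $z$
\begin{equation}\label{Zlow}
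\cZ\ge n^{-2}\ge e^{-4qL}.
\end{equation}

\paragraph{The prior relative to its height at the truth.}
Let $\mu(dx)=\alpha|x|^{2\alpha-1}dx$, so that $\mu[-x,x]=x^{2\alpha}$. Its restriction $\mu_1$ to $[-1,1]$ is a probability measure. Since $1-\tau^{2\alpha}\le C\alpha\log p$, there is a probability measure $\mu'$ with
\begin{equation}\label{slab}
\mu(dx)\le C\alpha\log p\,\{dx+\mu'(dx)\}\qquad\text{on }|x|>\tau.
\end{equation}
With $\Psi_n(x)=\Psi(x/\sqrt n)$, Proposition \ref{prop} gives
\begin{equation}\label{prior}
\Pi_\alpha(d\theta\mid s)=e^{o(q)}s^{-2a}\,\Psi_n(\theta/s)\prod_j\mu(d\theta_j).
\end{equation}
Let $y_j=1+|\theta^0_j|$ for $j\in S$ and $y_j=0$ otherwise, and define
\[
H_\alpha=\Psi_n(y)\prod_{j\in S}y_j^{2\alpha-1},\qquad \rho_j=1+\frac{1+|v_j|}{\max(1,|\theta_j|)}\le2+|v_j|\quad(j\in S).
\]

\begin{lemma}\label{Lprior}
For all $s>0$,
\[
\Pi_\alpha(d\theta\mid s)\le e^{o(q)}H_\alpha\max(s^{-2a},s^{2bq})\,\rho_{\max}^{2a}\prod_{j\in S}\rho_j^{2b+1}\{\alpha\,d\theta_j+\mu_1(d\theta_j)\}\prod_{j\notin S}\mu(d\theta_j).
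\]
\end{lemma}

\begin{proof}
For $x$ supported on $S$, let $\bar x$ have entries $\max(1,|x_j|)$ on $S$ and zero elsewhere. We first show that
\begin{equation}\label{floor}
\Psi_n(x)\le e^{o(q)}\Psi_n(\bar x).
\end{equation}
For (\ref{ind}), $\Psi_n(x)=\prod_j\psi_n(x_j)$ with $\psi_n\le1$ and $\psi_n(1)\to1$, which gives (\ref{floor}). For (\ref{dir}), the quantity $\Psi_n(x)(1+2\|x\|^2/n)^{a+b}$ lies between
\[
\E\min\big(1,\min_{j\in S}V_j\big)^{2(a+b)}\ge\tfrac12q^{-4(a+b)}
\quad\text{and}\quad
\E\max\big(1,\max_{j\in S}V_j\big)^{2(a+b)}\le1+q\,\E V_1^{2(a+b)}.
\]
The first bound uses $\Pr(V_j<t)\le2t^{3/4}$ for $t\le1$. Hence
\begin{equation}\label{explicit}
\Psi_n(x)=e^{o(q)}(1+2\|x\|^2/n)^{-a-b},
\end{equation}
and (\ref{floor}) follows from $\|\bar x\|^2\le\|x\|^2+q$.

Next, $y_j\le\rho_j\max(1,|\theta_j|)$. Monotonicity, (\ref{scale}), (\ref{floor}) and (\ref{scale}) again give
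\[
\Psi_n(\theta/s)\le\Psi_n(\theta_S/s)\le e^{o(q)}\max(1,s)^{2a+2bq}\,\Psi_n(y)\,\rho_{\max}^{2a}\prod_{j\in S}\rho_j^{2b}.
\]
The same inequality for $y_j$ gives $\mu(d\theta_j)\le\rho_jy_j^{2\alpha-1}\{\alpha\,d\theta_j+\mu_1(d\theta_j)\}$. Insert both bounds in (\ref{prior}).
\end{proof}

\paragraph{Test directions.}
The next lemma combines Maurey's sampling argument, as used by Oliveira (2016), with duality. The vectors it produces are of the kind used for debiasing by Javanmard and Montanari (2014).

\begin{lemma}\label{Ldual}
Let $B$ be a matrix with columns of norm at most one and with $\|Bx\|^2\ge\kappa\|x\|^2$ for all $k$-sparse $x$. For every index set $J$ and every $\eta\in(0,1)$, there is a set $\cD$ of at most $(3/\eta)^{|J|}$ vectors of norm at most one such that, for all $x$,
\[
\max_{\zeta\in\cD}\langle\zeta,Bx\rangle\ge(1-\eta)\sqrt\kappa\,\|x_J\|-\|x\|_1/\sqrt k.
\]
\end{lemma}

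\begin{proof}
For $x\ne0$, let $x'$ be the average of $k$ independent vectors, each equal to $\|x\|_1{\rm sign}(x_j)$ times the $j$-th basis vector with probability $|x_j|/\|x\|_1$. Then $x'$ is $k$-sparse with mean $x$, so
\[
\kappa\|x\|^2\le\kappa\,\E\|x'\|^2\le\E\|Bx'\|^2\le\|Bx\|^2+\|x\|_1^2/k.
\]
Thus $\langle\sqrt\kappa\,x_0,x\rangle\le\|Bx\|+\|x\|_1/\sqrt k$ for every unit vector $x_0$. The right side is the support function of the compact convex set $\{B^T\zeta+\zeta':\|\zeta\|\le1,\ \|\zeta'\|_\infty\le k^{-1/2}\}$, which therefore contains $\sqrt\kappa\,x_0$. Take one corresponding $\zeta$ for each $x_0$ in an $\eta$-net of the unit sphere of $\mathbb R^J$. If $J$ is empty, take $\cD=\{0\}$.
\end{proof}

We apply the lemma twice. First, for each $U=S\cup T$ with $T\subset S^c$ and $|T|=m$, use $B=A$, the index set $U$ and $\eta=1/2$. Let $\cN(x)$ be the maximum of $|\langle\zeta,x\rangle|$ over all the resulting vectors and of $\|P_Ux\|$ over all such $U$. This seminorm is a maximum of at most $e^{2mL}$ functions, each 1-Lipschitz with Gaussian mean at most $\sqrt{2m}$. A union bound, and the lemma with $m=o(\bar p)$, give
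\begin{gather}
\Pr\{\cN(g)>tR\}\le e^{-t^2mL}\qquad(t\ge1),\label{Ntail}\\
\cN(Ax)\ge\tfrac14\sqrt\kappa\,\|x_U\|-\|x_{U^c}\|_1/\sqrt m.\label{Nlow}
\end{gather}

Second, fix $\eta\in(0,1)$ so small that
\begin{equation}\label{eta}
(1-\eta)^4(2+\delta)>2,\qquad \chi(1+\eta)\le1+c_0,\qquad\text{where }\chi=\frac{1+2\eta}{1-\eta}>1.
\end{equation}
For $W\subset J\subset S$ put $G=S\setminus J$. The columns $P_G^\perp A_j$, $j\notin G$, satisfy the hypothesis of Lemma \ref{Ldual} with $k=\bar p-q$. Indeed, $\|P_G^\perp Ax\|$ is the minimum of $\|A(x+x')\|$ over $x'$ supported on $G$. Let $\cD_J$ be the set given by the lemma for these columns, $J$ and $\eta$. For $F\subset S^c$ with $|F|<m$, let $\cV(\zeta)$ be the span of $\zeta$ and $\{P_G^\perp A_j:j\in J\cup F\}$, and put
\[
Z_{J,F}=\max_{\zeta\in\cD_J}\|P_{\cV(\zeta)}z\|^2,\qquad
\Xi_{J,F}=L^{-|J\setminus W|}(q/p)^{(1+\eta)|F|}e^{(1-\eta)Z_{J,F}/2}.
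\]
The chi-squared moment generating function gives $\E e^{(1-\eta)Z_{J,F}/2}\le(3/\eta)^{|J|}\eta^{-(|J|+|F|+1)/2}$. Therefore
\[
\E\sum_{J,F}\Xi_{J,F}\le C^{w+1}(1+C/L)^q\{1+C(q/p)^{1+\eta}\}^p=e^{o(r^2)}.
\]

Let $\cE$ be the set of $z$ for which
\[
\Big|\frac{\|z\|}{\sqrt n}-1\Big|\le\frac\nu4,\qquad \cN(z)\le R,\qquad \|P_Sz\|\le\sqrt q+2r,\qquad \sum_{J,F}\Xi_{J,F}\le e^{3r^2}.
\]
Gaussian concentration, (\ref{Ntail}) and Markov's inequality give $\Pr(z\notin\cE)\le4e^{-2r^2}$.

\paragraph{The denominator.}

\begin{lemma}\label{Lden}
For $z\in\cE$, $\ \int\Lambda\,d\Pi_\alpha\ge H_\alpha\,\alpha^{|S|}\,\cZ\,e^{-o(r^2)}$.
\end{lemma}

\begin{proof}
Fix $s$ with $|s-1|\le\nu$. Restrict the integral to $\|A(\theta_S-\widehat\theta)\|\le2\sqrt q$ and to $|\theta_j|\le\tau$ for all $j\notin S$. By Markov's inequality, the first restriction retains at least half of $\cZ(s)$. The second has product $\mu$-measure at least $\tau^{2a}=e^{-o(q)}$.

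On this set $\|Av_S\|\le3\sqrt q+2r$, so $\|v_S\|=O(r)$ and $\|z-Av_S\|\le3\sqrt n$. As $\|A\theta_{S^c}\|\le n^{-3}$, we get $\Lambda(\theta,s)\ge e^{-1}\Lambda(\theta_S,s)$.

With probability at least $1/2$, all $V_j$ with $j\notin S$ exceed $p^{-2}$. On that event, which is independent of $V_S$, we have $\sum_{j\notin S}2\theta_j^2/(ns^2V_j^2)\le1$. For both versions it follows that $\Psi_n(\theta/s)\ge\frac12e^{-a-b}\Psi_n(\theta_S/s)$.

Put $\rho_j'=(1+2\nu)(1+|v_j|/y_j)$. Both $|\theta_j|$ and $|\theta_j|/s$ are at most $\rho_j'y_j$, so (\ref{scale}) gives
\[
\Psi_n(\theta_S/s)\prod_{j\in S}|\theta_j|^{2\alpha-1}\ge H_\alpha(\rho'_{\max})^{-2a}\prod_{j\in S}(\rho_j')^{-2b-1}.
\]
Here $a\log\rho'_{\max}=O(a\log n)=o(q)$. Since $y_j^2\ge L$ on $S\setminus W$, the Cauchy--Schwarz inequality gives
\[
\sum_{j\in S}\log\rho_j'\le2\nu q+\|v_S\|(w+q/L)^{1/2}=o(r^2).
\]
Insert these bounds in (\ref{prior}) and integrate over $s$.
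\end{proof}

\paragraph{The numerator outside $\cR$.}
Here $\cE$ serves as a test in the sense of Ghosal et al.\ (2000). The measure $\mu$ has infinite mass, so we also use the fact that the test confines $m$ of the null coordinates to a set of small volume.

\begin{lemma}\label{Ldense}
$\E\big[1\{z\in\cE\}\int_{\cR^c}\Lambda\,d\Pi_\alpha\big]\le H_\alpha e^{-c_0mL/2}$.
\end{lemma}

\begin{proof}
By Fubini's theorem the left side equals $\int_{\cR^c}\Pr(Av+sg\in\cE)\,d\Pi_\alpha$. Let $T$ index the $m$ largest values of $|\theta_j|$, $j\notin S$, and let $t$ be the smallest of these values. Put $U=S\cup T$. For each $T$, split $\cR^c$ into the pieces
\[
i=-1:\ t\le\tau,\ |s-1|>\nu;\qquad i=0:\ \tau<t\le1;\qquad i\ge1:\ 2^{i-1}<t\le2^i.
\]
On piece $i$ and for $j\in T$, the measure $\mu(d\theta_j)$ is at most $K_i$ times the sum of Lebesgue measure and a probability measure. Here $K_{-1}=1$ and $K_i=C2^{-i/2}\alpha\log p$ for $i\ge0$, by (\ref{slab}) and the form of the density of $\mu$. For $j\in S$ we bound $\alpha\,d\theta_j$ by $d\theta_j$ in Lemma \ref{Lprior}. The arithmetic--geometric mean inequality gives
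\[
\rho_{\max}^{2a}\prod_{j\in S}\rho_j^{2b+1}\le e^{o(q)}(2+\|v_S\|/\sqrt q)^{Cq}.
\]

Fix $g$, $s$ and $\theta_{U^c}$. The condition $Av+sg\in\cE$ has three consequences.

(a) By (\ref{Nlow}) applied to differences, it confines $\theta_U$ to a ball of radius $R'=8R/\sqrt\kappa$, with some center $x_0$. The indicator of this ball is at most $\exp\{(R'^2-\|\theta_U-x_0\|^2)/L\}$. Under a product of the measures just described, without the factors $K_i$, its mass is therefore at most $e^{Cm}(1+\sqrt{\pi L})^{2m}=e^{o(mL)}$.

(b) By (\ref{Nlow}) applied to $v$,
\[
2+\frac{\|v_S\|}{\sqrt q}\le\frac{CR}{\sqrt q}\max(1,s)\Big(1+\frac{\cN(g)}R\Big)\Big(1+\frac{\|\theta_{U^c}\|_1}m\Big),
\]
and $(CR/\sqrt q)^{Cq}=e^{o(mL)}$.

(c) Since $\|P_U(Av+sg)\|\le R=o(\nu\sqrt n)$,
\[
\big|\,\|P_U^\perp(A\theta_{U^c}+sg)\|/\sqrt n-1\,\big|\le\nu/3.
\]
This event does not involve $\theta_U$. Bounding the Gaussian density by its maximum shows that its probability is at most $\min\{1,(C/s)^{n/2}\}$. On piece $-1$ we have $\|A\theta_{U^c}\|\le n^{-3}$ and $|s-1|>\nu$, so the event forces $|\,\|P_U^\perp g\|/\sqrt n-1|\ge\nu/3$. Its probability is then also at most $e^{-cn\nu^2}$.

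We now integrate. Apply (b), and integrate over $\theta_U$ using (a). Next average over $g$, using the Cauchy--Schwarz inequality, (c), and the bound $\E\{1+\cN(g)/R\}^{Cq}=e^{O(q)}$ from (\ref{Ntail}). The integral over $s$ is then at most
\[
\int\max(s^{-2a},s^{Cq})\min\{1,(C/s)^{n/8}\}\,\Pi(ds)=e^{O(q)},
\]
because $q=o(n)$ and $\int s^{-2a}\Pi(ds)=e^{o(q)}$ under the inverse-Gamma prior. On piece $-1$ there is an additional factor $e^{-cn\nu^2}$.

Finally, $|\theta_j|\le2^i$ outside $U$ on piece $i\ge0$. Homogeneity of $\mu$ and $Cq\le m$ give
\[
\int_{[-2^i,2^i]^{U^c}}\Big(1+\frac{\|\theta_{U^c}\|_1}m\Big)^{Cq}\prod_{j\notin U}\mu(d\theta_j)\le2^{i(2a+Cq)}\Big(\int e^{|x|}\mu_1(dx)\Big)^p\le2^{i(2a+Cq)}e^{4a}.
\]
The bound for $i=0$ also covers $i=-1$. Summing over $T$ and $i$, we obtain at most
\[
H_\alpha e^{o(mL)}\Big(\frac pq\Big)^m\Big\{e^{-cn\nu^2}+(C\alpha\log p)^m\sum_{i\ge0}2^{i(Cq-m/2)}\Big\}.
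\]
The series is at most $2$. The lemma follows from (\ref{star}) and $mL=o(n\nu^2)$.
\end{proof}

\paragraph{The numerator inside $\cR$.}
Put $\alpha_+=\max(\alpha,e^{-L})$. For $f\in\mathcal F$ let $\varphi(x)=f(\widehat\theta+A_S^+x)$, which is $\kappa^{-1/2}$-Lipschitz by (\ref{pinv}). In the next lemma, expectations are over $g$ only.

\begin{lemma}\label{Lsparse}
There is $M=M(\kappa,\delta,c_0,b)$ such that, for all $z\in\cE$ and $f\in\mathcal F$,
\[
\int_{\cR}1\{|f(\theta)-\E\varphi(g)|>Mr\}\,\Lambda\,d\Pi_\alpha\le H_\alpha\,\alpha_+^{|S|}\,\cZ\,e^{-3r^2}.
\]
\end{lemma}

\begin{proof}
For $(\theta,s)\in\cR$ let $J=W\cup\{j\in S:|v_j|>L^{1/4}\}$ and $G=S\setminus J$. Define
\[
\xi=P_G^\perp Av_{J\cup F},\qquad \gamma=P_G(Av-z)/s,\qquad
Q=\|\xi\|^2+|F|L+\{\varphi(s\gamma)-\E\varphi(sP_Gg)\}^2.
\]
By (C3) and the definition of $\cE$,
\begin{equation}\label{basic}
\|\xi\|^2\ge\kappa\|v_{J\cup F}\|^2\ge\kappa\sqrt L\,|J\setminus W|,\qquad Z_{J,\emptyset}\le C(r^2+|J\setminus W|\log L).
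\end{equation}
We bound an exponential moment of $Q$, and then show that $Q$ controls $f$.

\emph{Step 1: the residual sum of squares.} Let $\zeta\in\cD_J$ maximize $\langle\zeta,\xi\rangle$, and put $D=\|\xi-P_{\cV(\zeta)}z\|$. Since $\xi\in\cV(\zeta)$,
\[
\|\xi\|^2-2\langle z,\xi\rangle\ge D^2-Z_{J,F},\qquad D^2\ge\tfrac12\|\xi\|^2-Z_{J,F}.
\]
We have $\|v_{J\cup F}\|_1\le\sqrt{2m/\kappa}\,\|\xi\|$ and $m=o(\bar p)$. Hence Lemma \ref{Ldual} gives
\[
D\ge\langle\zeta,\xi\rangle-\langle\zeta,z\rangle\ge(1-\eta)\sqrt\kappa\,\|v_J\|-o(1)\|\xi\|-Z_{J,\emptyset}^{1/2}.
\]
From $(x-x')_+^2\ge(1-\eta)x^2-x'^2/\eta$ for $x,x'\ge0$, it follows that
\[
D^2\ge(1-\eta)^3\kappa\|v_J\|^2-o(1)\|\xi\|^2-CZ_{J,\emptyset}.
\]
Averaging the two lower bounds on $D^2$ with weights $\eta$ and $1-\eta$ yields
\begin{equation}\label{key}
\|\xi\|^2-2\langle z,\xi\rangle\ge\Delta:=(1-\eta)^4\kappa\|v_J\|^2+\frac\eta3\|\xi\|^2-(1+\eta)Z_{J,F}-CZ_{J,\emptyset}.
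\end{equation}

This argument applies with any vector in place of $z$. Apply it to $z'=z-A\theta_{(S\cup F)^c}$. Since $\|z'-z\|\le n^{-3}$ and $\|z\|\le2\sqrt n$, the squared norm of any projection changes by at most one. Also $\|z-Av\|^2=s^2\|\gamma\|^2+\|P_G^\perp z'-\xi\|^2$ and $\|P_G^\perp z'\|\ge\|P_S^\perp z'\|$. Thus
\begin{equation}\label{rss}
\|z-Av\|^2\ge s^2\|\gamma\|^2+\|P_S^\perp z\|^2+\Delta-C.
\end{equation}

\emph{Step 2: integration for fixed $s$, $J$ and $F$.} In Lemma \ref{Lprior} we now have $\max(s^{-2a},s^{2bq})=e^{o(q)}$. For $j\in G$, $|\theta_j|\ge\sqrt{2L}-L^{1/4}$, so $\mu_1$ does not contribute and $\rho_j\le1+CL^{-1/4}$. Note that $2a\log(2+x)\le2a\log(2+a)+2x$ for $x\ge0$. Together with (\ref{basic}), this gives
\[
\rho_{\max}^{2a}\prod_{j\in S}\rho_j^{2b+1}\le e^{o(q)}C^{|J|}e^{\eta\|\xi\|^2/28}.
\]

For $j\in J$, use $\alpha\,d\theta_j+\mu_1\le\alpha_+(d\theta_j+e^L\mu_1)$. If $j\in J\setminus W$ and $|\theta_j|\le1$, then $\kappa v_j^2\ge\{2+\delta-o(1)\}L$. By (\ref{eta}), this implies $(1-\eta)^4\kappa v_j^2/(2s^2)\ge L$. Consequently
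\[
e^{-(1-\eta)^4\kappa\|v_J\|^2/(2s^2)}\prod_{j\in J}\{d\theta_j+e^L\mu_1(d\theta_j)\}\le e^{wL}\prod_{j\in J}\{d\theta_j+\mu_1(d\theta_j)\}.
\]
For $j\in F$ use (\ref{slab}). The remaining null coordinates have total mass at most one.

After these bounds and (\ref{rss}), the integrand of $\int e^{c_1Q}\Lambda\,\Pi_\alpha(d\theta\mid s)$ depends on $\theta_G$ only through $\gamma$. The map $\theta_G\mapsto\gamma$ is an affine bijection from $\mathbb R^G$ onto the span of $A_G$. For a small enough constant $c_1\le\min(\eta/28,c_0/2)$, Gaussian concentration gives
\[
\int_{\mathbb R^G}e^{c_1\{\varphi(s\gamma)-\E\varphi(sP_Gg)\}^2-\|\gamma\|^2/2}\,d\theta_G
\le\frac{2(2\pi s^2)^{|G|/2}}{\det(A_G^TA_G)^{1/2}}\le\frac{2(2\pi s^2)^{|S|/2}}{\det(A_S^TA_S)^{1/2}}.
\]
The last step holds because adding a column of norm at most one cannot increase a Gram determinant.

The term $\eta\|\xi\|^2/3$ in $\Delta$ contributes a factor at most $e^{-\eta\|\xi\|^2/7}$. Split its exponent into four equal parts. Two of them cancel $e^{c_1\|\xi\|^2}$ and $e^{\eta\|\xi\|^2/28}$. By (\ref{basic}), the third gives $e^{-c\sqrt L|J\setminus W|}$, and the fourth integrates over $\theta_{J\cup F}$ to at most $C^{|J|+|F|}$. The contribution of $(J,F)$ is therefore at most $H_\alpha\alpha_+^{|S|}\cZ(s)$ times
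\begin{equation}\label{term}
e^{wL+o(q)}\,C^{|J|}\,(Ce^{c_1L}\alpha\log p)^{|F|}\exp\Big\{\frac{1+2\eta}2Z_{J,F}+CZ_{J,\emptyset}-c\sqrt L\,|J\setminus W|\Big\}.
\end{equation}

\emph{Step 3: summation.} By (\ref{star}) and (\ref{eta}), $Ce^{c_1L}\alpha\log p\le(q/p)^{\chi(1+\eta)}$. With (\ref{basic}), $wL\le r^2$ and $\log L=o(\sqrt L)$, this shows that (\ref{term}) is at most $e^{Cr^2}\Xi_{J,F}^\chi$. As in the fractional moment method of Gallager (1965), we use $\sum\Xi_{J,F}^\chi\le(\sum\Xi_{J,F})^\chi\le e^{3\chi r^2}$. Integrating over $s$ gives
\[
\int_{\cR}e^{c_1Q}\Lambda\,d\Pi_\alpha\le H_\alpha\alpha_+^{|S|}\cZ\,e^{C_1r^2}.
\]
With $C_2=(C_1+3)/c_1$, the integral of $\Lambda$ over $\cR\cap\{Q>C_2r^2\}$ thus obeys the bound in the lemma.

\emph{Step 4: from $Q$ to $f$.} Suppose that $Q\le C_2r^2$. Then $|F|\le2C_2q$, and (\ref{basic}) gives $|J|+Z_{J,\emptyset}\le Cr^2$. The vector $x=\theta-\widehat\theta-A_S^+(s\gamma)$ satisfies
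\[
Ax=P_G^\perp Av-(P_S-P_G)z.
\]
The range of $P_S-P_G$ is spanned by $\{P_G^\perp A_j:j\in J\}$, so $\|Ax\|\le\|\xi\|+1+Z_{J,\emptyset}^{1/2}\le Cr$. Moreover $\|x_{(S\cup F)^c}\|_1\le1$ and $|S\cup F|\le Cq$. Condition (C3) then gives $\|x\|_*\le Cr$, and hence $|f(\theta)-\varphi(s\gamma)|\le Cr$.

Next, $|\varphi(s\gamma)-\E\varphi(sP_Gg)|\le\sqrt{C_2}\,r$. Finally, since $\varphi(g)=\varphi(P_Sg)$,
\[
|\E\varphi(sP_Gg)-\E\varphi(g)|\le\kappa^{-1/2}\big(\nu\sqrt q+\sqrt{|J|}\big)\le Cr.
\]
Adding the three bounds gives $|f(\theta)-\E\varphi(g)|\le Mr$.
\end{proof}

\paragraph{Completion of the proof.}
In Theorem \ref{main}, $\alpha_+=\alpha=e^{-L}$. On $\cE$, Lemmas \ref{Lden} and \ref{Lsparse} show that, for every $f\in\mathcal F$, the set $\cR\cap\{|f(\theta)-\E\varphi(g)|>Mr\}$ has posterior mass at most $e^{-2r^2}$. By Lemmas \ref{Lden} and \ref{Ldense} and (\ref{Zlow}),
\[
\E\big[1\{z\in\cE\}\,\pi_n(\cR^c\mid Y)\big]\le e^{-c_0mL/2+CqL}\le e^{-4r^2}.
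\]
Apply Markov's inequality. Outside an event of probability $5e^{-2r^2}$, which does not depend on $f$, the posterior mass of $\{|f(\theta)-\E\varphi(g)|>Mr\}$ is at most $2e^{-2r^2}$. Since $r\to\infty$, both bounds are below $e^{-r^2}$. Rescaling from $\theta$ to $\beta$ proves the theorem. \qed

\subsection*{Proof of Corollary \ref{radii}}

Let $\|\cdot\|'$ be one of the three seminorms in the definition of $\|\cdot\|_*$, and apply Theorem \ref{main} to $f(\theta)=\|\theta-\theta^0\|'$. Its oracle mean is $\E_g\|A_S^+(z+g)\|'$, a $\kappa^{-1/2}$-Lipschitz function of $z$. With probability at least $1-6e^{-2r^2}$, for all three seminorms, this mean is within $2r/\sqrt\kappa$ of $\sqrt2\,\E\|A_S^+g\|'$.

The vector $A_S^+g$ has covariance $n\Omega$ on $S$, so $\E\|A_S^+g\|_1=\sum_{j\in S}\sqrt{2n\Omega_{jj}/\pi}$. By the variance bound for Lipschitz functions, $\E\|A_S^+g\|=\sqrt{n\tr\Omega}+O(1)$ and $\E\|AA_S^+g\|=\sqrt{|S|}+O(1)$. \qed

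\subsection*{Proof of Corollary \ref{balls}}

We may take $r^2=\eta'q$ for any fixed $\eta'\in(0,1)$, and $M$ does not depend on $\eta'$. Part (i) follows from Corollary \ref{radii} and $n\Omega_{jj}\ge1$.

For (ii), put $V=n\tr\Omega\in[q,q/\kappa]$. The oracle mean of $\|\theta-x\|$ is $(\|x-\widehat\theta\|^2+V)^{1/2}+O(1)$, uniformly in $x$. Theorem \ref{main} applies to all $x$ simultaneously. So, with probability tending to one, the credible ball centered at any $x$ has radius within $(M+1)r$ of $(\|x-\widehat\theta\|^2+V)^{1/2}$. A smallest ball thus has radius within $(M+1)r$ of $\sqrt V$, and its center satisfies $\|x-\widehat\theta\|^2\le Cr\sqrt q$. Since $\eta'$ is arbitrary, this proves the claims on the center and the radius. Coverage follows from $\|\widehat\theta-\theta^0\|=\sqrt V+O_P(1)$. \qed

\subsection*{Proof of Theorem \ref{lower}}

First suppose that one of $N$ given coordinates of $\theta$ equals $\theta_*$, the other $N-1$ are zero, and all remaining coordinates are known. Let $N\to\infty$ and $d_1\theta_*^2\le(2-\delta/2)\log N$. Let $\mathbb P_j$ be the law of the data with the spike at $j$, and $\mathbb P_0$ the law with no spike. Under $\mathbb P_j$, $\log(d\mathbb P_j/d\mathbb P_0)$ is normal with mean at most $(1-\delta/4)\log N$ and variance at most $2\log N$. For any rule $\hat\jmath$, Chebyshev's inequality gives
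\begin{equation}\label{spike}
\frac1N\sum_j\mathbb P_j(\hat\jmath=j)\le\max_j\mathbb P_j\Big(\frac{d\mathbb P_j}{d\mathbb P_0}>N^{1-\delta/8}\Big)+N^{-\delta/8}\to0.
\end{equation}
Taking $N=p-q+1$ and $\theta_*^2=(2-\delta)(\log p)/d_1$, with the other $q-1$ coordinates equal to $\theta_*$, proves the last assertion of the theorem.

Next, if $w'\ge1$, take $w'$ disjoint blocks of size $N=\lfloor p/q\rfloor$. In each block place one spike with $\theta_*^2=(2-\delta)\log(p/q)/d_1$, at independent uniform locations. In both cases of the definition of $w'$, the resulting vectors lie in $\Theta(q,w,t)$. Given an estimator, guess each location by its largest entry in the block. Conditioning on the other blocks and using (\ref{spike}), the expected fraction of correct guesses tends to zero. Each wrong guess costs at least $\theta_*^2/2$ in squared error. So $\|\widetilde\theta-\theta^0\|^2\ge w'\theta_*^2/4$ with probability tending to one.

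Finally, let $q$ fixed coordinates be independent and uniform on $\{\sqrt t,\sqrt t+d_1^{-1/2}\}$, and let the others be zero. Round the estimator to these two values. Given the other coordinates, the two possible means of the standardized data differ by at most one in norm. So each rounded coordinate is wrong with probability at least $\Pr\{N(0,1)>1/2\}>0.3$. With probability at least $1/5$, at least a tenth of them are wrong, and then $\|\widetilde\theta-\theta^0\|^2\ge q/(40d_1)$.

The larger of the two lower bounds is at least half their sum, which proves the theorem. \qed

\subsection*{Proof of Theorem \ref{adapt}}

Write $\alpha(k)$ for the value in (\ref{hyper}) and $B_n=(p/q)^{u/5}\log p$. Put
\[
k_0=q/L_n,\qquad k_1=(4b+3)qB_n,\qquad L=\log\{1/\alpha(k_0)\},\qquad r^2=n\epsilon_n^2L/L_n.
\]
Then $L_n\le L=\{1+o(1)\}L_n$, so the setting of Lemmas \ref{Lprior}--\ref{Lsparse} applies with $\delta/2$ in place of $\delta$. For $k\le k_1$, the inequality $(1-u/5)(1+u)\ge1+3u/5$ gives
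\[
\alpha(k)\log p\le C(q/p)^{1+3u/5}(\log p)^{-u}.
\]
Since $L\le5\log\{(p\log p)/q\}$, condition (\ref{star}) holds for all these $k$ with $c_0=u/20$. Moreover $aB_n=o(q)$, and (\ref{size}) gives $\log y_j\le2B_n$ on $S$. Note that $\cE$, $\cR$ and $\cZ$ do not depend on $k$.

Let $H_0$ be defined as $H_\alpha$ with $\alpha=a=0$. We claim that $H_{\alpha(k)}=e^{o(q)}H_0$ uniformly in $k\le k_1$. For (\ref{dir}) this follows from (\ref{explicit}), whose proof also covers $\alpha=0$, and from $aB_n=o(q)$. For (\ref{ind}), put $x=2y_j^2/n$ and write
\[
\psi_n(y_j)=(1+x)^{-\alpha-b}\,\E\Big(\frac{1+x}{1+x/V_1^2}\Big)^{\alpha+b}.
\]
By dominated convergence, the expectation is a positive continuous function of $(\alpha,x)$ on the compact set $[0,1/8]\times[0,\infty]$. Replacing $\alpha$ by zero changes it by a factor $1+o(1)$, uniformly in $x$. The other factors of $H_\alpha$ change by $e^{O(aB_n)}$ in total, which proves the claim.

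Let $I=\int_0^{k_1}\alpha(k)^{|S|}e^{-k}\,dk$. Restricting to $[k_0,k_0+1]$ gives $I\ge e^{-|S|L-k_0-1}$. As $k_0=o(q)$,
\[
\int_0^{k_1}\alpha_+(k)^{|S|}e^{-k}\,dk\le I+e^{-|S|L}\le e^{o(q)}I.
\]
Now integrate Lemmas \ref{Lden}--\ref{Lsparse} against $e^{-k}dk$ over $[0,k_1]$. On $\cE$ the denominator of the posterior is at least $H_0I\cZ e^{-o(r^2)}$. Hence the part of the exceptional set with $k\le k_1$ and $(\theta,s)\in\cR$ has posterior mass at most $e^{-2r^2}$. As before, the part with $k\le k_1$ and $(\theta,s)\notin\cR$ has expected posterior mass at most $e^{-4r^2}$ on $\cE$.

It remains to treat $k>k_1$. The corresponding numerator has expectation $e^{-k_1}$. From (\ref{floor}) at $x=0$ and (\ref{scale}), both with $\alpha=0$, we get $H_0\ge e^{-o(q)}\prod_{j\in S}y_j^{-2b-1}$. Since $L=o(B_n)$, (\ref{Zlow}) shows that on $\cE$ the denominator is at least $\exp[-\{4b+2+o(1)\}qB_n]$. The expected posterior mass of $\{k>k_1\}$ on $\cE$ is therefore at most $e^{-qB_n/2}\le e^{-4r^2}$.

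Markov's inequality completes the argument as in Theorem \ref{main}. The proofs of the two corollaries use only the conclusion of that theorem, so they apply unchanged. \qed

\end{document}
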